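\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Distributed LTI Functional Observers Whose Worst-Case Order Is Optimal up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
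\maketitle

\begin{abstract}
We ask how many state variables each node of a sensor network needs in order to estimate $r$ linear functions of the state of an $n$-dimensional discrete-time LTI system. Let the network be strongly connected, with $N$ nodes and at most $p$ measurements per node, where $p\ge r$. Under functional detectability, which is necessary, we construct an LTI distributed observer with at most $\lceil n/N\rceil+9Q+8r$ states per node, where $Q=\min\{(prn)^{1/3},(rn)^{1/2}\}$. Under the stronger hypothesis of Mitra and Sundaram, $n$ can be replaced by the order of their observer. We then show that on directed cycles, undirected paths and stars with $N\ge3$, the bound is optimal up to an absolute constant among LTI observers, in the worst case over plants. For scalar measurements and one function, the worst-case order on these graphs is therefore $\Theta(n/N+n^{1/3})$. We also give upper and lower bounds for the case where each node estimates its own functions.
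\end{abstract}

\section{Introduction}
Let a plant with state $x[k]\in\R^n$ evolve according to
\begin{equation}\label{eq:plant}
x[k+1]=Ax[k],
\end{equation}
and let node $i$ of a directed network with $N$ nodes measure
\begin{equation}\label{eq:meas}
y_i[k]=C_ix[k],\qquad C_i\in\R^{r_i\times n}.
\end{equation}
We allow $r_i=0$, and write $y[k]$ and $C$ for the stacked measurements and measurement matrices. The nodes communicate once per time-step, and all of them have to track
\begin{equation}\label{eq:func}
\psi[k]=Lx[k],\qquad L\in\R^{r\times n},\quad \rank L=r\ge1 .
\end{equation}

The purpose of a functional observer is to do this with few state variables. In the centralized case the question goes back to Luenberger \cite{luenberger}; see \cite{darouach,ftj} for later developments, and \cite{fernando} for a recent characterization of the minimum order under arbitrary pole assignment. The networked problem was formulated by Mitra and Sundaram \cite{ms}, whose paper is the closest to ours. They assume that the rows of $L$, together with some rows of $C$, describe an autonomous detectable subsystem of some dimension $r^\star$. On a strongly connected graph they obtain an observer of order $r^\star$ at every node. They leave open the minimal order, and the case where different nodes want different functions.

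Their method applies a distributed state observer to the subsystem. Such observers \cite{park,wang,mstac}, including the recent discrete-time designs \cite{fattore,zhao}, reconstruct the whole state at each node. The reduced-order continuous-time design of \cite{han} saves $\rank C_i$ states at node $i$. With low-dimensional sensors, this route therefore leaves each node with an order close to the dimension of the subsystem, however large the network is. The scheme of \cite{alexandru} gives each sensor one scalar state and makes the plant observable from each node, but that scalar does not include the memory needed to turn the observed sequence into an estimate.

We show that the nodes can divide the memory among themselves, and we determine the worst-case cost of doing so. Fix an integer $p\ge\max\{r,r_1,\dots,r_N\}$ and put
\begin{equation}\label{eq:Q}
Q(n)=\min\bigl\{(prn)^{1/3},\,(rn)^{1/2}\bigr\}.
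\end{equation}
Our contributions are the following.
\begin{itemize}
\item On every strongly connected graph, every functionally detectable triple $(A,C,L)$ has a distributed observer whose order at each node is at most
\[
\min\bigl\{n_0,\ \lceil n_0/N\rceil+9Q(n_0)+8r\bigr\}
\]
(Theorem~\ref{thm:main}). Here $n_0\le n$ counts the unstable modes seen by the measurements that are used, and one can take $n_0\le r^\star$ whenever the theorem of \cite{ms} applies.
\item On the directed cycle, the undirected path and the undirected star with $N\ge3$, and for all $r\le\min\{n,p\}$, some functionally detectable plant forces every LTI observer to have at least $\max\{(n-1)/N,\,Q(n)/14\}$ states at some node (Theorem~\ref{thm:lower}). This answers the minimal order question of \cite{ms} in the worst case, up to an absolute constant.
\item On a strongly connected graph, each node can estimate its own $r$ functions, when this is possible at all, with order $O(n/N+\sqrt{rn}+g)$. Here $g$ is the largest geometric multiplicity of an unstable eigenvalue. For observable plants without stable modes, $r_i\le r$, $g=O(\sqrt{rn})$ and bounded average degree, this is optimal for almost every choice of the functions, up to a constant factor and an additive $r$ (Theorem~\ref{thm:own}).
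\end{itemize}

The existence criterion alone is a short consequence of known results on functional detectability \cite{ftj,df} and distributed state estimation; the new content is in the bounds on the order. Several ideas in the proofs come from elsewhere. The view of a whole network as one structured linear system is that of \cite{pajic}. Splitting a long polynomial into short and long steps, and proving such a splitting optimal by counting parameters, follows Paterson and Stockmeyer \cite{ps}. Passing partial sums along a chain of processors is the principle of systolic filters \cite{kung}. Bases made of chains of rows are classical \cite{luenberger}.

\section{System Model}
\subsection{Notation}
The communication graph is $\cG=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. The set $\cN_i$ consists of $i$ and all nodes that have an edge to $i$. A \emph{source component} is a strongly connected component that no edge enters. For $\cS\subseteq\mathcal V$, the matrix $C_{\cS}$ stacks the $C_i$ with $i\in\cS$.

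An eigenvalue $\lambda$ is \emph{unstable} if $|\lambda|\ge1$, and a matrix is \emph{Schur} if it has no unstable eigenvalue. The \emph{unstable subspace} of a matrix is its real spectral subspace for the unstable eigenvalues. The \emph{observable part} of a system is its quotient by the unobservable subspace. We use the standard equivalences
\begin{equation}\label{eq:fact}
\begin{split}
HF^k\to0&\iff\text{the observable part of $(F,H)$ is Schur}\\
&\iff\text{$H$ vanishes on the unstable subspace of $F$.}
\end{split}
\end{equation}
For a matrix $U$ with $n$ columns, $\gen U$ is the span of the rows of $U,UA,UA^2,\dots$.

\subsection{Problem Formulation}
We say that a system $\xi[k+1]=F\xi[k]+Gy[k]$ with output $H\xi[k]+Jy[k]$ \emph{estimates} $L$ if $H\xi[k]+Jy[k]-Lx[k]\to0$ for all $x[0]$ and $\xi[0]$. In a network, node $i$ runs
\begin{equation}\label{eq:obs}
\xi_i[k+1]=\sum_{j\in\cN_i}\bigl(F_{ij}\xi_j[k]+G_{ij}y_j[k]\bigr),\qquad
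\hat\psi_i[k]=\sum_{j\in\cN_i}\bigl(H_{ij}\xi_j[k]+J_{ij}y_j[k]\bigr),
\end{equation}
with constant real gains and $\xi_i[k]\in\R^{q_i}$. We call $q_i$ the order at node $i$, and $\max_iq_i$ the \emph{order}. Every stored variable is counted, including those that only relay data.

\begin{problem}\label{prob}
Given \eqref{eq:plant}--\eqref{eq:func} and $\cG$, find a system \eqref{eq:obs} such that $\hat\psi_i[k]-\psi[k]\to0$ for every node $i$ and all initial states of the plant and the nodes.
\end{problem}

A solution is a \emph{distributed functional observer}, and we want its order to be small. We call it \emph{simple} if $F=[F_{ij}]$ is Schur, all $J_{ij}$ vanish, and $G_{ij}=0$, $H_{ij}=0$ for $j\ne i$.

\begin{remark}
The observer of \cite{ms} is simple, and so are all the observers that we construct. Our lower bounds hold for the whole class \eqref{eq:obs}, in which nodes may read the measurements of their neighbors and $F$ need not be Schur.
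\end{remark}

\section{Motivation}\label{sec:motivation}
The main theorem of \cite{ms} assumes that $\cG$ is strongly connected and that, for some row sub-matrix $\bar C$ of $C$, the matrix $\Sigma=[\,L^T\ \ \bar C^T\,]^T$ satisfies
\begin{equation}\label{eq:ms}
\rank\begin{bmatrix}\Sigma A\\ \Sigma\end{bmatrix}=\rank\Sigma,\qquad
\rank\begin{bmatrix}s\Sigma-\Sigma A\\ \bar C\end{bmatrix}=\rank\Sigma\quad\text{for all }|s|\ge1 .
\end{equation}
The resulting order is $r^\star=\rank\Sigma$ for a suitable such $\bar C$. The first condition says that the row space of $\Sigma$ is invariant under $A$, and this has two consequences.

First, solvable instances are excluded. For $A=\diag(2,3,4)$, $C=[1\ 1\ 1]$ and $L=[1\ 0\ 0]$, the pair $(A,C)$ is observable but \eqref{eq:ms} fails. Second, $r^\star\ge\dim\gen L$ however many nodes there are. For instance, let
\begin{equation}\label{eq:example}
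N=n=1000,\quad\text{node $i$ measure the $i$-th state},\quad r=1,\quad (A,L)\text{ be observable}.
\end{equation}
Then \eqref{eq:ms} holds with $\bar C=I$, and $r^\star=1000$.

Memory of size about $n$ is indeed needed for some plants. This follows from an interpolation condition that we will use again later.

\begin{lemma}\label{lem:interp}
If $(F,G,H,J)$ estimates $L$, then $T(s)=H(sI-F)^{-1}G+J$ has no pole in $|s|\ge1$, and $T(\lambda)Cv=Lv$ whenever $Av=\lambda v$ with $v$ real and $\lambda\ge1$.
\end{lemma}
\begin{proof}
Taking $x[0]=0$ gives $HF^k\to0$. Hence the observable part $(F_o,G_o,H_o,J)$ has $F_o$ Schur. It has the same transfer matrix and also estimates $L$. Along the trajectory $x[k]=\lambda^kv$, $\xi_o[k]=\lambda^k(\lambda I-F_o)^{-1}G_oCv$, its error is $\lambda^k(T(\lambda)Cv-Lv)$, and this must tend to zero.
\end{proof}

\begin{proposition}\label{prop:total}
Let $A=\diag(2,3,\dots,n+1)$ and $L=[\,I_r\ \ 0\,]$, and let the only measurement be $C_1=[1\ \cdots\ 1]$. Then $(A,C)$ is observable, and every solution of Problem~\ref{prob} has $\sum_iq_i\ge n-1$.
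\end{proposition}
\begin{proof}
Observability follows from the PBH test. Let $\tau(s)$ be the transfer function from $y_1$ to the first entry of $\hat\psi_1$. By Lemma~\ref{lem:interp}, $\tau(2)=1$ and $\tau(3)=\dots=\tau(n+1)=0$. So $\tau(s)\det(sI-F)$ is a nonzero polynomial of degree at most $\sum_iq_i$ with at least $n-1$ roots.
\end{proof}

The proposition constrains only the total memory, which suggests aiming at $n/N$ states per node. The obstacle is transport. Data must travel to the nodes that do the filtering and back, relaying takes memory too, and different routes cause different delays. The next section provides bases that tolerate arbitrary known delays.

\section{Functional Detectability and Delayed Bases}
The following notion is standard in the centralized theory \cite{ftj,df}.

\begin{definition}[Functional Detectability]
The triple $(A,C,L)$ is functionally detectable if $LA^kv\to0$ for every $v$ such that $CA^kv=0$ for all $k\ge0$.
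\end{definition}

\begin{definition}[Effective Dimension]
For a row sub-matrix $\bar C$ of $C$, let $\mathcal X_u$ be the unstable subspace of $A$, and let $\mathcal U$ be its intersection with the unobservable subspace of $(A,\bar C)$. The effective dimension of $(A,\bar C)$ is $n_0=\dim\mathcal X_u-\dim\mathcal U$.
\end{definition}

\begin{lemma}\label{lem:reduce}
\begin{itemize}
\item[(i)] Let $(A,\bar C,L)$ be functionally detectable, with no condition on $\rank L$. There is a triple $(A_0,C_0,L_0)$ of state dimension $n_0$ such that $(A_0,C_0)$ is observable, all eigenvalues of $A_0$ are unstable, and every simple observer for $(A_0,C_0,L_0)$ is also one for $(A,\bar C,L)$. Here each row of $C_0$ is measured at the same node as the corresponding row of $\bar C$. The geometric multiplicity of each eigenvalue of $A_0$ is at most that in $A$.
\item[(ii)] If $\bar C$ satisfies \eqref{eq:ms}, then $(A,\bar C,L)$ is functionally detectable and $n_0\le\rank\Sigma$.
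\end{itemize}
\end{lemma}
\begin{proof}
(i) The subspace $\mathcal U$ is $A$-invariant, and $LA^kv\to0$ on it. Applying \eqref{eq:fact} to the restrictions of $A$ and $L$ to $\mathcal U$ gives $L\mathcal U=0$. So $A,\bar C,L$ induce maps $A_0,C_0,L_0$ on $\mathcal X_u/\mathcal U$. The pair $(A_0,C_0)$ is observable, and $A_0$ has only unstable eigenvalues.

Let $\Pi$ be the spectral projection onto $\mathcal X_u$ followed by the quotient map. Then $\Pi$ is onto and $\Pi A=A_0\Pi$. Thus $u\mapsto u\Pi$ embeds the left eigenspaces of $A_0$ in those of $A$. Moreover, $\Pi x[k]$ is a trajectory of $A_0$, and
\[
\bar Cx[k]-C_0\Pi x[k]\to0,\qquad Lx[k]-L_0\Pi x[k]\to0,
\]
because $\bar C-C_0\Pi$ and $L-L_0\Pi$ vanish on $\mathcal X_u$. Since $F$ is Schur, replacing the input $C_0\Pi x[k]$ of a simple observer by $\bar Cx[k]$ changes its outputs by signals that tend to zero.

(ii) By the first condition in \eqref{eq:ms}, $\ker\Sigma$ is $A$-invariant, and $L,\bar C$ vanish on it. The second condition is the PBH test for detectability of the pair induced by $(A,\bar C)$ on $\R^n/\ker\Sigma$, as observed in \cite[Lemma 1]{ms}. Hence $\bar CA^kv\equiv0$ implies $\Sigma A^kv\to0$, and so $LA^kv\to0$. Finally, $n_0$ is at most the rank of the observability matrix of $(A,\bar C)$, whose kernel contains $\ker\Sigma$.
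\end{proof}

By Lemma~\ref{lem:reduce}, we may carry out the design under the following assumption, writing $n$ for $n_0$. The reduced matrix $L$ has $r$ rows, which need not be independent.

\begin{assumption}\label{ass:reduced}
Until the end of Section~\ref{sec:design}, $n\ge1$, the pair $(A,C)$ is observable, and all eigenvalues of $A$ are unstable.
\end{assumption}

Put $D=A^{-1}$. Since $uDx[k]=ux[k-1]$, right multiplication by $D$ represents a delay of one step. Each of $A$ and $D$ is a polynomial in the other, so $\gen{UD^\delta}=\gen U$ for every integer $\delta$. Fix also a number $\varepsilon\in(0,1)$.

\begin{lemma}\label{lem:chains}
Let $U$ have rows $u_1,\dots,u_m$. There are integers $\nu_l\ge0$ with $\sum_l\nu_l=\dim\gen U$ such that, for all integers $\delta_1,\dots,\delta_m$, the rows
\[
u_lD^{\delta_l+t},\qquad 1\le l\le m,\quad 0\le t<\nu_l,
\]
form a basis of $\gen U$. Moreover, for each integer $\ell\ge1$ there is a matrix $\Gamma$ with at most $m+n/\ell$ rows such that, for every integer $\delta$, the rows of $\Gamma D^{\delta},\dots,\Gamma D^{\delta+\ell-1}$ span $\gen U$.
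\end{lemma}
\begin{proof}
Let $M_0=0$, $M_l=\gen{u_1}+\dots+\gen{u_l}$ and $\nu_l=\dim M_l/M_{l-1}$. The map induced by $D$ on $M_l/M_{l-1}$ is invertible and has the class of $u_l$ as a cyclic vector. So the classes of $u_l,\dots,u_lD^{\nu_l-1}$ form a basis of this quotient, and so do their images under $D^{\delta_l}$. This proves the first claim. For the second, let $\Gamma$ have the rows $u_lD^{j\ell}$ with $0\le j<\lceil\nu_l/\ell\rceil$, and use the first claim with all $\delta_l=\delta$.
\end{proof}

We call such a matrix $\Gamma$ an \emph{$\ell$-carrier} of $U$. Any $\ell$ consecutive samples of $\Gamma x[k]$ determine all values of $Ux[k]$.

\begin{lemma}\label{lem:resolvent}
Let $W$ be a matrix with $n$ columns and at least one row, and let $\delta_1,\dots,\delta_n$ be integers. There are rows $w_1,\dots,w_n$ of $W$, not necessarily distinct, and numbers $\mu_1,\dots,\mu_n\in(0,\varepsilon)$ such that the rows $w_j(A-\mu_jI)^{-1}D^{\delta_j}$ span $\gen W$.
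\end{lemma}
\begin{proof}
Fix a set $\mathcal M\subset(0,\varepsilon)$ of $n$ numbers, and let $\pi(s)=\prod_{\mu\in\mathcal M}(s-\mu)$. The polynomials $\pi(s)/(s-\mu)$ span all polynomials of degree less than $n$, and $\pi(A)$ is invertible in the algebra $\R[A]$. By the Cayley--Hamilton theorem, the matrices $(A-\mu I)^{-1}$, $\mu\in\mathcal M$, therefore span $\R[A]$. Hence, for each fixed $\delta$, the rows $w(A-\mu I)^{-1}D^\delta$ span $\gen W$ as $w$ ranges over the rows of $W$ and $\mu$ over $\mathcal M$. Choose the pairs $(w_j,\mu_j)$ in turn. As long as the rows already chosen do not span $\gen W$, the next can be taken outside their span. This succeeds within $\dim\gen W\le n$ steps.
\end{proof}

\section{Distributed Functional Observer Design}\label{sec:design}
In this section $\cG$ is strongly connected. We build the observer one scalar state at a time. Each such state is called a \emph{register}. It belongs to one node and has a \emph{label} $z\in\R^{1\times n}$, meaning that it is to track $zx[k]$.

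A matrix is \emph{available} at node $i$ if its rows are linear combinations of the rows of $C_i$ and the labels of the registers already created at nodes of $\cN_i$. Node $i$ \emph{holds} a matrix if its rows are linear combinations of the labels of the registers of node $i$.

Suppose that the row $u=\alpha C_i+\sum_l\beta_lz_l$ is available at node $i$, where $z_l$ is the label of the register $\zeta_l$. For any $\mu\in[0,\varepsilon)$, node $i$ may create the register
\begin{equation}\label{eq:register}
\zeta[k+1]=\mu\zeta[k]+\alpha y_i[k]+\sum_l\beta_l\zeta_l[k],\qquad\text{with label }z=u(A-\mu I)^{-1}.
\end{equation}
Since $zA=\mu z+u$, the errors $\tilde\zeta=\zeta-zx$ satisfy
\[
\tilde\zeta[k+1]=\mu\tilde\zeta[k]+\sum_l\beta_l\tilde\zeta_l[k].
\]
When the registers are listed in order of creation, $F$ is triangular with diagonal entries in $[0,\varepsilon)$, and all errors tend to zero. Consequently, \emph{if every node holds $L$, the registers form a simple distributed functional observer.}

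Fix a root node, a spanning tree directed away from it (the out-tree), and a spanning tree directed towards it (the in-tree). Let $d_i$ be the depth of node $i$ in the out-tree, and let $e_i$ be one plus its depth in the in-tree. With $\mu=0$, rule \eqref{eq:register} turns an available row $u$ into the label $uD$. This gives three operations on matrices with $m$ rows.
\begin{itemize}
\item[(F)] \emph{Filter.} If $U_1,\dots,U_\ell$ are available at node $i$, then with $m\ell$ registers it holds $\sum_{t=1}^{\ell}U_tD^t$. The labels are $V_\ell=U_\ell D$ and $V_t=(U_t+V_{t+1})D$ for $t=\ell-1,\dots,1$.
\item[(B)] \emph{Broadcast.} If the root holds $U$, then with at most $m$ registers per node, every node $i$ holds $UD^{d_i}$. Each node other than the root delays what its parent in the out-tree holds.
\item[(S)] \emph{Sum.} If $U_i$ is available at node $i$ for every $i$, then with $m$ registers per node the root holds $\sum_iU_iD^{e_i}$. Starting from the leaves, node $i$ creates the labels $V_i=(U_i+\sum_jV_j)D$, where $j$ runs over its children in the in-tree.
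\end{itemize}

The design has three stages. The first compresses all the measurements into one low-dimensional signal that still determines $\psi$.

\begin{lemma}[Compression]\label{lem:compress}
Let $a,b\ge1$ be integers and $m=ra+n/(ab)$. With at most $\min\{p,ra\}(b-1)+m$ registers per node, the root holds a matrix $W$ with at most $m$ rows such that $\gen L\subseteq\gen W$.
\end{lemma}
\begin{proof}
Let $c_l$ be the rows of $C$, and let $i(l)$ be the node that measures $c_l$. Apply Lemma~\ref{lem:chains} to $C$ with $\delta_l=e_{i(l)}$. By observability, $\sum_l\nu_l=n$ and
\begin{equation}\label{eq:expand}
L=\sum_l\sum_{t\ge0}\kappa_{l,t}\,c_lD^{e_{i(l)}+t},
\end{equation}
with columns $\kappa_{l,t}\in\R^r$ that vanish for $t\ge\nu_l$. Call $l$ \emph{long} if $\nu_l>ab$, and \emph{short} otherwise. At most $n/(ab)$ indices are long. For $0\le j<a$, put
\[
U_{ij}=\sum_{t=0}^{b-1}\ \sum_{\substack{l\text{ short}\\ i(l)=i}}\kappa_{l,jb+t}\,c_lD^t .
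\]
The stack of $U_{i0},\dots,U_{i,a-1}$ has $ra$ rows and is of the form $\sum_{t=0}^{b-1}K_{it}C_iD^t$. Its term with $t=0$ is already available at node $i$. The rest can be made available by creating the labels $C_iD,\dots,C_iD^{b-1}$, which takes at most $p(b-1)$ registers, or by (F), which takes $ra(b-1)$. We use the cheaper way.

Append to this stack one row for each long $l$, equal to $c_l$ if $i=i(l)$ and to zero otherwise. Apply (S), at a cost of at most $m$ registers per node. The root then holds the matrix $W$ formed by the blocks $W_j=\sum_iU_{ij}D^{e_i}$ and the rows $c_lD^{e_{i(l)}}$ with $l$ long. The short terms of \eqref{eq:expand} add up to $\sum_jW_jD^{jb}$. The rows of the long terms also lie in $\gen W$. Hence $\gen L\subseteq\gen W$.
\end{proof}

Extracting a given function from $Wx[k]$ may take a filter of order about $n$. The second stage spreads that filter over the network.

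\begin{lemma}[Sharing]\label{lem:share}
Suppose that the root holds a matrix $W$ with $m\ge1$ rows. Let $V$ have $m'$ rows, all in $\gen W$, and let $n_1,\dots,n_N\ge0$ be integers with sum $n$. With at most $m+n_i+m'$ further registers at each node $i$, the root holds $V$.
\end{lemma}
\begin{proof}
By (B), node $i$ holds $WD^{d_i}$. Assign each $j\in\{1,\dots,n\}$ to a node $i(j)$, so that node $i$ receives $n_i$ indices. Take $w_j,\mu_j$ from Lemma~\ref{lem:resolvent} with $\delta_j=d_{i(j)}+e_{i(j)}$. By \eqref{eq:register}, node $i(j)$ can create one register with label
\[
z_j=w_jD^{d_{i(j)}}(A-\mu_jI)^{-1}.
\]
The rows $z_jD^{e_{i(j)}}$ span $\gen W$, so $V=\sum_j\kappa_jz_jD^{e_{i(j)}}$ for some columns $\kappa_j\in\R^{m'}$. Apply (S) to $U_i=\sum_{j:\,i(j)=i}\kappa_jz_j$.
\end{proof}

The third stage delivers the current value of $\psi$ to all nodes. Broadcasting $\psi$ would only deliver old values. We therefore broadcast an $h^2$-carrier and divide the out-tree into bands of $h$ levels. Each band decodes the carrier jointly and hands a prediction to the next band.

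\begin{lemma}[Delivery]\label{lem:deliver}
Let $h\ge1$ be an integer, and let $\Gamma$ be an $h^2$-carrier of $L$ with $m_\Gamma$ rows. If the root holds $\Gamma$ and $LA^h$, then with at most $m_\Gamma+r(2h+1)$ further registers per node, every node holds $L$. Only the out-tree is used.
\end{lemma}
\begin{proof}
By (B), a node of depth $d$ holds $\Gamma D^d$. All further labels will depend only on the depth. Write $d=jh+u$ with $0\le u<h$, and put $S_{j,-1}=0$. Using (F) with $r(h+1)$ registers, a node of depth $d$ holds
\[
S_{j,u}=S_{j,u-1}D^{h+1}+\sum_{t=1}^{h}K_{j,u,t}\,\Gamma D^{jh+u}D^{t},
\]
where the matrices $K_{j,u,t}\in\R^{r\times m_\Gamma}$ are free. Indeed, for $u\ge1$ its parent holds $S_{j,u-1}$. Unrolling the recursion gives
\[
S_{j,h-1}=\sum_{u=0}^{h-1}\sum_{t=1}^{h}K_{j,u,t}\,\Gamma D^{\,jh+u+t+(h-1-u)(h+1)}.
\]
The exponent equals $(j+1)h+(h-1-u)h+(t-1)$, so it runs through $h^2$ consecutive integers. By the carrier property, for each $j$ the coefficients can be chosen so that $S_{j,h-1}=LA^h$.

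Now $LA^h$ is available at every node whose depth is a multiple of $h$: the root holds it by hypothesis, and any other such node has a parent that holds it. Suppose that $LA^{h-u}$ is available at a node of depth $jh+u$. This node creates the labels $LA^{h-u-1},\dots,LA,L$ by successive delays, using $r(h-u)\le rh$ registers. It then holds $L$, and $LA^{h-u-1}$ is available at its children. Induction on $u$ finishes the proof.
\end{proof}

\section{Main Results}
We now drop Assumption~\ref{ass:reduced}. Recall that $p\ge\max\{r,r_1,\dots,r_N\}$ and that $Q$ is given by \eqref{eq:Q}.

\subsection{Existence and Order}

\begin{theorem}\label{thm:main}
Let $\cG$ be strongly connected. Problem~\ref{prob} has a solution if and only if $(A,C,L)$ is functionally detectable. In that case, let $\bar C$ be any row sub-matrix of $C$ such that $(A,\bar C,L)$ is functionally detectable, and let $n_0$ be the effective dimension of $(A,\bar C)$. Then there is a simple distributed functional observer of order at most
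\begin{equation}\label{eq:main}
\min\bigl\{n_0,\ \lceil n_0/N\rceil+9Q(n_0)+8r\bigr\}.
\end{equation}
In particular, under the hypothesis \eqref{eq:ms} of \cite{ms}, the bound holds with $r^\star$ in place of $n_0$.
\end{theorem}
\begin{proof}
Suppose that a solution exists and that $CA^kv\equiv0$. With $x[0]=v$ and $\xi[0]=0$, all estimates vanish identically, so $LA^kv\to0$. This proves necessity.

For sufficiency, pass to the reduced triple of Lemma~\ref{lem:reduce}(i), and write $n=n_0$ and $Q=Q(n_0)$. If $n=0$, the zero estimate works. Otherwise Assumption~\ref{ass:reduced} holds.

The first bound in \eqref{eq:main} comes from the state observer of \cite{mstac}, restated in \cite[Lemma 2]{ms}. For a detectable pair of dimension $n$ and a strongly connected graph, it gives each node $n$ states, updated linearly from its own measurement and the states in $\cN_i$, that track the plant state from all initial conditions. Multiplying these estimates by $L$ gives a simple observer of order $n$.

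For the second bound, fix integers $a,b,h\ge1$ and integers $0\le n_i\le\lceil n/N\rceil$ with sum $n$. Let $\Gamma$ be an $h^2$-carrier of $L$ with $m_\Gamma\le r+n/h^2$ rows. Apply Lemma~\ref{lem:compress}. Next apply Lemma~\ref{lem:share} with $V$ the stack of $\Gamma$ and $LA^h$, whose $m_\Gamma+r$ rows lie in $\gen L\subseteq\gen W$. Finally apply Lemma~\ref{lem:deliver}. Every node then holds $L$, and adding the three costs gives
\begin{equation}\label{eq:count}
q_i\le n_i+\underbrace{\min\{p,ra\}(b-1)+2ra+\frac{2n}{ab}}_{E_1}+\underbrace{\frac{2n}{h^2}+2rh+4r}_{E_2}.
\end{equation}

If $n<r$, then $n\le Q$, and $a=b=h=1$ gives $E_1+E_2\le4Q+8r$. Let $n\ge r$, so that $(r^2n)^{1/3}\le Q$. The choice $h=\lceil(n/r)^{1/3}\rceil$ gives $n/h^2\le Q$ and $rh\le Q+r$, and hence $E_2\le4Q+6r$. If $Q^3=prn$, take $a=\lceil Q/r\rceil$ and $b=\lceil Q/p\rceil$. Then
\[
E_1\le Q+2(Q+r)+2prn/Q^2=5Q+2r .
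\]
Otherwise $Q^2=rn$, and $a=1$, $b=\lceil Q/r\rceil$ give $E_1\le3Q+2r$. In all cases $q_i\le n_i+9Q+8r$.

The last assertion follows from Lemma~\ref{lem:reduce}(ii), since \eqref{eq:main} is nondecreasing in $n_0$.
\end{proof}

\begin{remark}
In example \eqref{eq:example}, formula \eqref{eq:count} with $p=1$ and $a=b=h=10$ gives order at most $94$, whereas $r^\star=1000$. The proof allows any split $n_0=\sum_in_i$, so the shared part of the memory can be placed at whichever nodes can afford it. All eigenvalues of $F$ in the three-stage design lie in $[0,\varepsilon)$, with $\varepsilon$ arbitrary.
\end{remark}

For general graphs, the condition must hold in each source component, as it must for state estimation \cite{park,mstac}.

\begin{corollary}
For an arbitrary directed graph, Problem~\ref{prob} has a solution if and only if $(A,C_{\cS},L)$ is functionally detectable for every source component $\cS$. In that case there is a simple observer with order at most $\lceil n/|\cS|\rceil+9Q(n)+8r$ at the nodes of each source component $\cS$, and at most $3Q(n)+4r$ at all other nodes.
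\end{corollary}
\begin{proof}
The nodes of $\cS$ receive nothing from outside $\cS$, so necessity follows from Theorem~\ref{thm:main}. For sufficiency, choose one root in each source component and a spanning forest directed away from these roots. No edge enters $\cS$, so the tree of its root contains a spanning out-tree of $\cS$. Treat each tree separately. Reduce the plant by Lemma~\ref{lem:reduce} with $\bar C=C_{\cS}$, apply Lemmas~\ref{lem:compress} and~\ref{lem:share} inside $\cS$, and apply Lemma~\ref{lem:deliver} to the whole tree, with the parameters chosen above. Nodes outside $\cS$ take part only in the last stage, which costs at most $n_0/h^2+2rh+2r\le3Q(n)+4r$ registers.
\end{proof}

\subsection{Optimality}
Our lower bounds compare the number of gains with the number of entries of $L$. We use the following facts from semialgebraic geometry \cite{bcr}. Sets defined by first-order formulas over $\R$ are semialgebraic. A semialgebraic subset of $\R^\sigma\times\R^{\sigma'}$ whose fibers over $\R^\sigma$ have dimension at most $f$ has dimension at most $\sigma+f$. Projections do not increase dimension, and a semialgebraic set of less than full dimension has measure zero.

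\begin{lemma}\label{lem:dim}
Fix $A$ and $C$. Consider a family of systems $(F,G,H,J)$ of fixed size with $\rho$ outputs, whose entries are polynomials in real parameters $(\theta,\eta)$, where $\theta\in\R^\sigma$. Suppose that, for each $\theta$, the matrices $L\in\R^{\rho\times n}$ that are estimated by the system $(\theta,\eta)$ for some $\eta$ lie in an affine space of dimension at most $f$. If $\sigma+f<\rho n$, then almost every $L$ is estimated by no member of the family.
\end{lemma}
\begin{proof}
The system estimates $L$ exactly when $\tilde H\tilde F^k\to0$, where
\[
\tilde F=\begin{bmatrix}A&0\\ GC&F\end{bmatrix},\qquad \tilde H=\begin{bmatrix}JC-L&H\end{bmatrix}.
\]
Let $d$ be the size of $\tilde F$. By \eqref{eq:fact}, this means that $\tilde Hv=0$ for all complex $\lambda,v$ with $|\lambda|\ge1$ and $(\tilde F-\lambda I)^dv=0$. In real and imaginary parts, this is a first-order formula in $(\theta,\eta,L)$. So the set of pairs $(\theta,L)$ for which it holds for some $\eta$ is semialgebraic, of dimension at most $\sigma+f$. Its projection to $\R^{\rho\times n}$ therefore has measure zero.
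\end{proof}

For strongly connected $\cG$, define the \emph{worst-case order} $q^\star(\cG,n,r,p)$ as the least $q$ such that every functionally detectable triple with $A\in\R^{n\times n}$, $\rank L=r$ and all $r_i\le p$ has a distributed functional observer \eqref{eq:obs} of order at most $q$.

\begin{theorem}\label{thm:lower}
Let $1\le r\le\min\{n,p\}$. For every strongly connected graph $\cG$,
\begin{equation}\label{eq:twosided}
\frac{n-1}{N}\le q^\star(\cG,n,r,p)\le\frac{n-1}{N}+18\,Q(n).
\end{equation}
If $N\ge3$ and $\cG$ is the directed cycle, the undirected path or the undirected star, then also $q^\star(\cG,n,r,p)>Q(n)/14$. For these graphs, therefore,
\[
q^\star(\cG,n,r,p)=\Theta\Bigl(\frac nN+\min\bigl\{(prn)^{1/3},(rn)^{1/2}\bigr\}\Bigr)
\]
with absolute implied constants.
\end{theorem}
\begin{proof}
Write $Q=Q(n)$, and note that $1\le r\le Q\le n$. The lower bound in \eqref{eq:twosided} follows from Proposition~\ref{prop:total}. The upper bound follows from Theorem~\ref{thm:main}, because $\lceil n/N\rceil\le(n-1)/N+1$ and $1+8r\le9Q$.

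Let $\cG$ be one of the three graphs. Put $P=\lceil Q\rceil\le n$ and $m=\lceil P/p\rceil=\lceil Q/p\rceil$.

Suppose first that $m\ge N-1$. Then $m\ge2$, so $Q>p\ge r$. This implies $n\ge2$ and $p<\sqrt{rn}$, and hence $Q^3=prn$. Also $N\le m+1<Q/p+2<3Q/p$. By \eqref{eq:twosided},
\[
q^\star\ge\frac{n}{2N}>\frac{np}{6Q}=\frac{Q^2}{6r}>\frac Q6 .
\]
We may thus assume that $m\le N-2$.

\emph{The plant.} There are a set $\cS$ of $m$ nodes and two further nodes $i_1,i_2$ such that every edge leaving $\cS$ ends at $i_1$, and every node of $\cS$ belongs to at most three of the sets $\cN_i$. In the cycle and the path, numbered consecutively, take $\cS=\{1,\dots,m\}$, $i_1=m+1$ and $i_2=m+2$. In the star, let $\cS$ consist of $m$ leaves, let $i_1$ be the center, and let $i_2$ be another leaf. Put $\ell=\lfloor n/P\rfloor$, so that $\ell P\ge n/2$, and let
\[
A=\diag\bigl(2I_P,\,3I_P,\dots,(\ell+1)I_P,\,0_{n-\ell P}\bigr),\qquad C=[\,I_P\ \cdots\ I_P\ \ 0\,].
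\]
Distribute the $P$ rows of $C$ among the nodes of $\cS$, at most $p$ to each. The other nodes measure nothing. The pair $(A,C)$ is detectable by the PBH test, so $(A,C,L)$ is functionally detectable for every $L$. Partition $L=[\,L^{(1)}\ \cdots\ L^{(\ell)}\ \ L'\,]$ in the same way as $C$.

\emph{The bottleneck.} Let $q=\lfloor Q/14\rfloor$, and consider a system \eqref{eq:obs} of order at most $q$ whose output at node $i_2$ estimates $L$. By adding idle states, we may assume that all $q_i=q$. Partition $F$, $G$ and $\Xi(s)=(sI-F)^{-1}G$ according to the states in $\cS$ and in $\cR=\mathcal V\setminus\cS$. Eliminating $\Xi_{\cS}$ gives
\[
\bigl(sI-F_{\cR\cR}-F_{\cR\cS}(sI-F_{\cS\cS})^{-1}F_{\cS\cR}\bigr)\,\Xi_{\cR}(s)
=F_{\cR\cS}(sI-F_{\cS\cS})^{-1}G_{\cS}+G_{\cR}.
\]
Call the right side $B_\theta(s)$, where $\theta$ lists the free entries of $F_{\cS\cS}$, $F_{\cR\cS}$ and $G$. Their number is
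\[
\sigma\le3mq^2+3Pq .
\]
Only the $q$ rows of $B_\theta$ that belong to node $i_1$ can be nonzero. So the row space $\mathcal B_\theta$ of $B_\theta$ over the field $\R(s)$ has dimension at most $q$. The factor multiplying $\Xi_{\cR}$ is $sI+O(1)$ as $s\to\infty$, so it is invertible over $\R(s)$, and the rows of $\Xi_{\cR}$ lie in $\mathcal B_\theta$. Since $\cN_{i_2}\cap\cS=\emptyset$, the transfer matrix $T(s)$ from $y$ to $\hat\psi_{i_2}$ is a constant matrix times $\Xi_{\cR}(s)$. Its rows therefore lie in $\mathcal B_\theta$ as well.

For real $\lambda$, let $\mathcal B_\theta(\lambda)\subseteq\R^{1\times P}$ be the set of values at $\lambda$ of those elements of $\mathcal B_\theta$ that have no pole at $\lambda$. This is a linear space, defined even if $B_\theta$ has a pole at $\lambda$. Its dimension is at most $q$, because rational rows with independent values at $\lambda$ have a nonzero maximal minor and so are independent over $\R(s)$. By Lemma~\ref{lem:interp}, $L^{(j)}=T(j+1)$, so all rows of $L^{(j)}$ lie in $\mathcal B_\theta(j+1)$. Thus, for fixed $\theta$ and whatever the other gains are, $L$ lies in a linear space of dimension at most
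\[
f=rq\ell+r(n-\ell P)=rn-r\ell(P-q).
\]

\emph{The count.} We have $PQ\le2Q^2\le2rn$. We also have $mQ^2\le2rn$. This is clear if $m=1$, and otherwise it follows from $m\le2Q/p$ and $Q^3\le prn$. Since $q\le Q/14\le P/14$,
\[
\sigma\le6rn\Bigl(\frac1{196}+\frac1{14}\Bigr)=\frac{90}{196}\,rn,\qquad
r\ell(P-q)\ge\frac{13}{14}\cdot\frac{rn}{2}=\frac{91}{196}\,rn .
\]
Hence $\sigma+f<rn$. By Lemma~\ref{lem:dim}, almost every $L\in\R^{r\times n}$ admits no observer of order at most $q$. Almost every $L$ also has rank $r$. So $q^\star\ge q+1>Q/14$.
\end{proof}

\begin{remark}
For $r=p=1$, the worst-case order on the three graphs is $\Theta(n/N+n^{1/3})$. Additional nodes reduce it until $N$ is about $n^{2/3}$, and after that they gain at most a constant factor. If the sensor dimensions are unrestricted, it is $\Theta(n/N+\sqrt{rn})$. When $NQ(n)=o(n)$, the bounds \eqref{eq:twosided} give the sharp asymptotics $q^\star=(1+o(1))\,n/N$ on every strongly connected graph.
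\end{remark}

\subsection{Different Functions at Different Nodes}
Suppose now that node $i$ must estimate $L_ix[k]$, where $L_i\in\R^{r\times n}$ and $1\le r\le n$. Let $L\in\R^{Nr\times n}$ be the stack of the $L_i$, with no condition on its rank. Let $g$ be the largest geometric multiplicity of an unstable eigenvalue of $A$ (zero if there is none), and let $\Delta=\frac1N\sum_i|\cN_i|$.

\begin{theorem}\label{thm:own}
Let $\cG$ be strongly connected.
\begin{itemize}
\item[(i)] A system \eqref{eq:obs} whose output at each node $i$ estimates $L_i$ exists if and only if $(A,C,L)$ is functionally detectable. In that case there is a simple one of order at most
\[
\lceil n/N\rceil+3\sqrt{rn}+4g+r .
\]
\item[(ii)] Suppose that all eigenvalues of $A$ are unstable and that all $r_i\le r$. For almost every $(L_1,\dots,L_N)$, the order $q$ of every such system satisfies
\[
q+r\ge\max\Bigl\{\sqrt{rn/\Delta},\ \frac{n}{2N}\Bigr\}.
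\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Necessity is proved as in Theorem~\ref{thm:main}. For sufficiency we may adopt Assumption~\ref{ass:reduced}: the reduction of Lemma~\ref{lem:reduce}(i) applies to each block $L_i$ of $L$ at once, and it increases neither $n$ nor $g$.

Let $\tilde C$ be the stack of the matrices $C_iD^{e_i}$. Then $\gen{\tilde C}=\gen C$, so $(A,\tilde C)$ is observable. For each eigenvalue $\lambda$ of $A$, let the columns of $V_\lambda$ form a basis of its complex eigenspace. The matrix $\tilde CV_\lambda$ has full column rank and at most $g$ columns. Hence, for a matrix $K$ with $g$ rows, some maximal minor of $K\tilde CV_\lambda$ is a nonzero polynomial in the entries of $K$. Choose a real $K=[\,K_1\ \cdots\ K_N\,]$ at which none of these finitely many polynomials vanishes. By the PBH test, $W=K\tilde C=\sum_iK_iC_iD^{e_i}$ satisfies $\gen W=\R^{1\times n}$. By (S), the root holds $W$ at a cost of $g$ registers per node.

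Let $\ell=\lceil\sqrt{n/r}\rceil$, and let $\Gamma$ be an $\ell$-carrier of $W$ with $m_\Gamma\le g+n/\ell$ rows. By Lemma~\ref{lem:share}, the root holds $\Gamma$ at a further cost of at most $g+\lceil n/N\rceil+m_\Gamma$. By (B), node $i$ holds $\Gamma D^{d_i}$ at a cost of at most $m_\Gamma$. The carrier property gives $L_i=\sum_{t=1}^{\ell}K_{it}\Gamma D^{d_i}D^t$ for some matrices $K_{it}$. By (F), node $i$ holds $L_i$ at a cost of $r\ell$. The total is at most
\[
\lceil n/N\rceil+4g+2n/\ell+r\ell\le\lceil n/N\rceil+3\sqrt{rn}+4g+r .
\]

(ii) A given system estimates at most one matrix $L$. Indeed, if it estimates both $L$ and $L'$, then $(L-L')A^k\to0$, and \eqref{eq:fact} gives $L=L'$. We can therefore apply Lemma~\ref{lem:dim} with $\rho=Nr$ and $f=0$, taking $\theta$ to be the list of all parameters. We do so for two families.

The systems \eqref{eq:obs} with all $q_i=q$ have at most $\Delta N(q+r)^2$ free gains. So if $\Delta(q+r)^2<rn$, almost every $L$ admits no observer of order at most $q$.

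Next, regard the network as a single system with $Nr$ outputs and at most $Nr$ inputs. Its observable part $(F,G,H,J)$ has dimension $d\le Nq$ and estimates the same $L$. Let $h_1,\dots,h_{Nr}$ be the rows of $H$. Let $\nu_l$ be the dimension that the rows $h_lF^t$, $t\ge0$, add to the span of the rows $h_{l'}F^t$ with $l'<l$. As in Lemma~\ref{lem:chains}, the rows $h_lF^t$ with $0\le t<\nu_l$ form a basis, and we use them as coordinates. In these coordinates the rows of $H$ and $F$ are unit vectors determined by $(\nu_l)$, with one exception for each $l$: the row expressing $h_lF^{\nu_l}$. This leaves $Nrd$ parameters in $(F,H)$, at most $Nrd$ in $G$, and at most $N^2r^2$ in $J$. The total is at most $N^2r(2q+r)$, and there are finitely many lists $(\nu_l)$. So if $N(2q+r)<n$, almost every $L$ again admits no observer of order at most $q$.

Any $q$ that violates the claimed inequality satisfies one of these two conditions, and there are only finitely many such $q$.
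\end{proof}

\begin{remark}
Take an observable plant with distinct eigenvalues, all unstable, scalar sensors, and a strongly connected graph with bounded $\Delta$ and $N\ge n^{2/3}$. Any one function common to all nodes can be estimated with order $O(n^{1/3})$. If each node has its own function, the minimal order is $\Theta(n^{1/2})$ as $n\to\infty$, for almost every choice of these functions.
\end{remark}

\section{Conclusion}
The nodes of a distributed functional observer do not each need a copy of an autonomous subsystem that contains $\psi$. On a strongly connected graph they can share one filter, with an overhead per node that grows like the cube root of the plant dimension when $r$ and $p$ are fixed. On cycles, paths and stars, no LTI observer does better in the worst case, apart from a constant factor.

Theorem~\ref{thm:lower} concerns the worst case over all functionally detectable plants with given $n$, $r$ and $p\ge r$, and the plants behind the bound $Q(n)/14$ have repeated eigenvalues. It does not give the minimal order of each individual plant. Nor does it give the worst case within the class \eqref{eq:ms}, or for sensors with far fewer than $r$ outputs. These questions remain open here, as does the effect of time-varying or nonlinear updates. Finally, our design is computed offline from the plant and the graph, and we have not bounded its gains. It would be useful to know how order must be traded against sensitivity to noise.

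\end{document}
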